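# Per-Query Fairness from Incomplete Judgments: Minimax Rates for Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranker can be fair on average over queries and still be unfair on each of them. Learning to be fair query by query looks much harder, because a training query usually has too few judged items to reveal its fairness gap. We study per-query equality of opportunity with $N$ training queries and $m$ judgments each. We assume that items are sampled independently given the query, and that each group's mass of relevant items is bounded below whenever both groups have some. We determine the minimax error up to constants, jointly in $N$, $m$, the VC dimension $v$ and the tolerated violation $\tau\le 1/8$. To compete with exactly fair rankers, four judgments per query suffice and three do not, and the error is of order $\sqrt{v/N}+(v/(Nm^2))^{1/4}$. For $\tau>0$, an error of order $\min\{1/m,\sqrt{\tau/m}\}$ remains even with unlimited queries. An explicit regularizer, used as a constraint, attains these rates. The lower bounds apply to all learners.

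## 1 Introduction

Ranking systems decide which applicants, products and documents are seen, and complaints about them usually concern one particular query. Consider an image search engine that shows only men for "CEO" and only women for "nurse". Averaged over both queries, it may treat the two groups equally.

Konstantinov and Lampert [1] transferred fairness notions from classification to *learning to rank (LTR)* and proved that they generalize. Their notions are *amortized* over queries, so they do not rule out this example. Their bound does not improve with the number $m$ of judged items per query, and they ask for assumptions under which it would. They also try a per-query regularizer, for which they give no guarantee.

The obstacle to a per-query guarantee is that the gap on one query can only be estimated to accuracy $m^{-1/2}$. After taking absolute values, this noise becomes a bias, which more queries do not remove. This suggests that accuracy $\varepsilon$ requires about $\varepsilon^{-2}$ judgments per query.

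In this paper we show that far fewer can suffice, and we find the optimal trade-off between queries and judgments. We assume conditionally independent items and a lower bound $p$ on each group's mass of relevant items. The learner must nearly match the loss of the best ranker in a VC class whose mean absolute per-query gap is at most $\tau$, while nearly meeting that tolerance itself. For fixed $p\le1/5$, $\tau\le 1/8$, $N\ge2v$ and $m\ge4$, the minimax error is of order

$$
\sqrt{\frac vN}+\Big(\frac{v}{Nm^2}\Big)^{1/4}+\min\{\rho,\sqrt{\tau\rho}\}.
$$

Here $\rho$ is an explicit resolution that falls from $m^{-1/2}$ to $1/m$ as $N$ grows. For $m\le3$, every learner has constant error.

In particular, at $\tau=0$ four judgments per query give vanishing unfairness on unseen queries, although no single training query can be audited. We also consider a hard cap on the gap, to be met up to a slack $\gamma$ on almost all queries. For a fixed cap and unlimited queries, the number of judgments needed grows only like $\gamma^{-1/2}$.

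## 2 Related work

**Fairness in ranking.** Singh and Joachims define per-query notions [2] and optimize per-query exposure from fully labeled data [3]. Amortized notions appear in [1, 4]. Yadav et al. [5] adopt an amortized measure after noting that plug-in estimates of a per-query measure are biased under partial feedback. Kırnap et al. [6] estimate fairness metrics of given rankings from incomplete judgments. Singh et al. [7] study what scoring functions can express under both kinds of notion. Chen et al. [8] analyze the roles of $N$ and $m$ for ranking accuracy. We know of no earlier minimax analysis of learning under per-query fairness.

**Nested expectations.** Per-query fairness is a nonlinear function of a conditional expectation. For such objectives, Hu et al. [9] analyze the plug-in method, which takes order $\varepsilon^{-2}$ inner samples in the Lipschitz case. Multilevel methods [10, 11] lower the total cost by sampling a few outer points very deeply. We instead limit the number of judgments on every query.

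**Estimation and testing.** Our techniques have their roots in work that corresponds to auditing one fixed ranker.

- Polynomial approximation of $|x|$ and the dual method of matching moments come from [12, 13].
- For a population of coins flipped $m$ times each, the rates $1/m$ and $(m\log N)^{-1/2}$ are due to [14, 15]. Our Lemma 2 is a version of a coefficient bound in [15] without its polynomial prefactor.
- Fourth-root detection rates are classical [16]. A square-root dependence on the tolerance is known, up to logarithms, in tolerant testing [17, 18].
- Four-sample statistics and the matching of three moments are used for conditional independence testing in [19].

Our contribution is the solution of the learning problem. The upper bound is uniform over a VC class, the lower bound covers learners that may leave the class, and the two agree without logarithmic gaps across all these regimes.

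## 3 Preliminaries

**Learning to rank.** Let $\mathbb P$ be a distribution over triples $(q,d,r)$ of a query, an item and a binary relevance label. Each item has a group $A(d)\in\{0,1\}$. Following [1], a ranker is an *item selection function* $f(q,d)\in\{0,1\}$. A query may include its candidate pool, so top-$k$ rules are of this form.

We fix a countable class $\mathcal F$ of selection functions with VC dimension at most $v$, where $v\ge1$. A learner may return any function into $[0,1]$, read as a selection probability.

**Evaluation measure.** The loss is $L(f)=\mathbb E|f(q,d)-r|$. Its average over a training set $S$ is $L(f;S)$.

**Notation.** We write $n=N/v$. The letters $c,C$ denote positive constants that may change from line to line, and a subscript $p$ indicates dependence on $p$.

## 4 Per-query fairness in learning to rank

### 4.1 Group fairness within a query

We apply equality of opportunity [20] to each query separately: **among the items relevant to a given query, the chance of being selected should not depend on the group.**

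**Definition 1 (Per-query violation).** The *gap* of $f$ on $q$ is

$$
\mu_q(f)=\mathbb E[f\mid q,A=0,r=1]-\mathbb E[f\mid q,A=1,r=1].
$$

It is $0$ if either conditioning event has probability zero. The *per-query violation* is $\Gamma(f)=\mathbb E_q|\mu_q(f)|$.

**Definition 2 (Error).** Suppose that some $f\in\mathcal F$ has $\Gamma(f)\le\tau$. A ranker $\hat f$ has *error at most $\varepsilon$* if

$$
\Gamma(\hat f)\le\tau+\varepsilon\quad\text{and}\quad L(\hat f)\le\inf\{L(f):f\in\mathcal F,\ \Gamma(f)\le\tau\}+\varepsilon .
$$

### 4.2 Training fair rankers

**Why the plug-in regularizer fails.** The obvious regularizer averages the absolute empirical gaps of the training queries. Take two rankers of equal loss. The first selects half of the relevant items of each group. The second selects all relevant items of one group and a fraction $1-1/(3\sqrt m)$ of the other.

Suppose both groups appear among the judged relevant items. The expected plug-in penalty of the first ranker is then at least $1/\sqrt{8m}$, by Jensen's and Khintchine's inequalities. That of the second is $1/(3\sqrt m)$, which is smaller. With many queries, the regularizer therefore prefers the unfair ranker.

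**A debiased regularizer.** Fix integers $K\ge2$ and $1\le J\le K/2$. Set $U_i=1$ if training query $i$ has at least $K$ judged relevant items in each group, and $U_i=0$ otherwise.

If $U_i=1$, do the following for $s=1,\dots,K$. Draw a uniformly random group $a$, let $d$ be its $s$-th judged relevant item, and set

$$W_{is}(f)=(-1)^a\big(2f(q_i,d)-1\big).$$

The same draws are used for all $f$. Under the sampling model below, these signs are conditionally i.i.d. with mean $\mu_{q_i}(f)$.

For a polynomial $h(x)=\sum_s h_sx^s$ of degree at most $K$, define

$$\hat h(w_1,\dots,w_K)=\sum_s h_s\,e_s(w)\Big/\binom Ks,$$

where $e_s$ is the elementary symmetric polynomial of degree $s$. Then $\hat h(W_i(f))$ is an unbiased estimate of $h(\mu_{q_i}(f))$.

**Definition 3 (Empirical per-query violation).** Let

$$
\varphi(x)=\frac4\pi\sum_{j=1}^J\frac{1-\cos(2j\arcsin x)}{4j^2-1},\qquad
\Gamma(f;S)=\frac1N\sum_{i=1}^NU_i\,\hat\varphi(W_i(f)).
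$$

The function $\varphi$ is a polynomial of degree $2J$. It approximates $|x|$ from below and vanishes at $0$, so a fair ranker pays nothing in expectation. For $K=2$, the penalty is a multiple of $W_{i1}W_{i2}$.

**Learning.** Given a threshold $T$, the learner returns

$$
\hat f\in\arg\min\{L(f;S): f\in\mathcal F,\ \Gamma(f;S)\le T\}, \tag{1}
$$

or an arbitrary ranker if this set is empty.

### 4.3 Generalization

**Data generation process.** The $N$ queries are i.i.d. Given each query, $m$ pairs $(d,r)$ are drawn i.i.d. from $\mathbb P(\cdot\mid q)$. This is more restrictive than the model of [1], which allows all $m$ items to coincide.

We call $\mathbb P$ *$p$-regular*, for $0<p\le1/2$, if for every $q$ the quantity $\min_a\mathbb P(A=a,r=1\mid q)$ is either $0$ or at least $p$. For example, uniform sampling from pools of $M$ items with deterministic labels is $1/M$-regular.

Define the rate

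$$
R(n,m,\tau)=\frac1{\sqrt n}+\frac1{\sqrt m\,n^{1/4}}+\min\{\rho,\sqrt{\tau\rho}\},
$$

where

$$
\rho=\frac1{\sqrt{m\min\{m,\ell\}}},\qquad \ell=\log\big(e+n\min\{1,m\tau^2\}\big). \tag{2}
$$

**Theorem 1.** *Let $m\ge4$, $N\ge2v$ and $\tau\in[0,1]$. Let $\mathbb P$ be $p$-regular, and suppose some $f\in\mathcal F$ has $\Gamma(f)\le\tau$. Set $K=\min\{\lfloor n\rfloor,\max\{2,\lfloor mp/2\rfloor\}\}$. There are $J$ and $T$, depending only on $N,m,v,p,\tau$, such that with probability at least $9/10$ the learner (1) has error at most*

$$C\,R(n,K,\tau)\le C_p\,R(n,m,\tau).$$

*If $\tau=0$, then on the same event, for all $\gamma\ge K^{-1/2}$,*

$$
\mathbb P_q\big(|\mu_q(\hat f)|\ge\gamma\big)\le\frac C\gamma\left(\sqrt{\frac v{NK}}+\frac{v\log(N/v)}N\right). \tag{3}
$$

*The constant $C$ is absolute if $mp\ge16$, and depends only on $p$ otherwise.*

*Proof sketch.* The polynomial $\varphi$ is quadratic below the scale $1/J$ and nearly linear above it. Estimating it without bias amplifies noise by a factor $e^{O(J^2/K)}$, and $\rho$ is the scale at which these effects balance. For uniformity, we separate the noise within a query from the variation of the true gaps. The first is controlled by all $NK$ signs. The second is small for nearly fair rankers. See Appendix A.

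Let $\varepsilon^*(N,m,v,\tau)$ be the infimum of all $\varepsilon$ with the following property. Every class of VC dimension at most $v$ has a learner whose error is at most $\varepsilon$ with probability at least $9/10$, for every $p$-regular $\mathbb P$ under which the tolerance $\tau$ is feasible.

**Theorem 2.** *Let $p\le1/5$, $0\le\tau\le1/8$ and $N\ge2v$. There is an absolute constant $c>0$ such that:*

1. *If $m\le3$, then $\varepsilon^*\ge c$.*
2. *If $m\ge4$, then $c\,R(n,m,\tau)\le\varepsilon^*\le C_p\,R(n,m,\tau)$.*

*Proof sketch.* We split the queries into $v$ blocks, each with two equally accurate rankers. Every accurate output, inside or outside the class, behaves like a mixture of the two. It is fair enough only if it favors the right one. Matching moments hides which one that is. See Appendix B.

One may prefer a cap on each query's gap to a bound on the mean. Call $m$ *sufficient for $(\tau,\gamma,\alpha)$* if, for every VC class and every $\varepsilon>0$, some $N$ and some learner have the following guarantee. For every $p$-regular $\mathbb P$ for which $\mathcal F_\tau=\{f\in\mathcal F:|\mu_q(f)|\le\tau\text{ a.s.}\}$ is nonempty, with probability at least $9/10$,

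$$
\mathbb P_q\big(|\mu_q(\hat f)|>\tau+\gamma\big)\le\alpha\quad\text{and}\quad L(\hat f)\le\inf_{\mathcal F_\tau}L+\varepsilon.
$$

**Theorem 3.** *Let $p\le1/5$, $0<\tau,\gamma\le1/10$ and $0<\alpha\le1/32$. Up to factors depending only on $p$, the least sufficient $m$ is*

$$1+\frac{\log(1/\alpha)}{\operatorname{arcosh}(1+\gamma/\tau)}.$$

For $\gamma\le\tau$, this is of order $\sqrt{\tau/\gamma}\,\log(1/\alpha)$. The theorem places no limit on $N$. It is proved in Appendix C.

**Discussion.** For fixed $p$ and $\varepsilon\to0$, Theorem 2 gives the following requirements for error $\varepsilon$.

| Tolerance | Least $m$, with $N$ unlimited | Least total $Nm$ |
|---|---|---|
| $\tau=0$ | exactly $4$ | $\Theta(v/\varepsilon^3)$ |
| fixed $\tau\in(0,1/8]$ | $\Theta(1/\varepsilon)$ | $\Theta\big(v/(\varepsilon^4\log(1/\varepsilon))\big)$ |

The stricter target is thus the cheaper one to learn, provided the class contains a ranker that meets it. Inequality (3) gives a per-query answer to the question of [1]. Its first term decreases with the total number of judgments, with no assumption that different queries resemble each other.

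Theorem 1 also holds for the per-query versions of the other two notions in [1], with regularity imposed on the corresponding conditioning events. For demographic parity, form the signs without conditioning on relevance. For equalized odds, average the regularizers for $r=0$ and $r=1$, and apply Lemma 4 to each. Our lower bounds concern equality of opportunity only.

## 5 Conclusion

Under conditionally independent sampling and $p$-regularity, we determined how queries and judgments trade off in learning per-query equality of opportunity. The $m^{-1/2}$ bias of the plug-in regularizer can be avoided. With unlimited queries, the remaining limits are a threshold at four judgments and an error of order $\min\{1/m,\sqrt{\tau/m}\}$.

The results are statistical. We do not claim that (1) can be solved efficiently, and we have not evaluated it experimentally. The optimal dependence on $p$, which matters when relevant items are rare, remains open.

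# Supplementary Material

**Appendix A** proves Theorem 1. It lists the tools (A.1), treats a single ranker (A.2) and then passes to the whole class (A.3). **Appendix B** proves the lower bounds of Theorem 2. **Appendix C** proves Theorem 3.

## A Proof of Theorem 1

### A.1 Tools

We use symmetrization, the contraction principle [23] and the following facts. Averages over the $N$ training queries are written $\mathbb E_N$.

**Covering** [21]. Under any probability measure, $\mathcal F$ can be covered to disagreement probability $\epsilon^2$ by $(C/\epsilon)^{2v}$ of its members. By chaining, its expected maximal Rademacher sum on any $M$ points is at most $C\sqrt{vM}$.

**Maximal inequality** [22, Corollary 5.1]. Let $\mathcal G$ be a countable class with $|g|\le B$ and $\mathbb Eg^2\le s^2\le B^2$ for all $g\in\mathcal G$. Suppose its $L_2(Q)$ covering numbers at radius $\epsilon B$ are at most $(M/\epsilon)^V$ for all $Q$ and $\epsilon\le1$, where $M\ge e$ and $V\ge1$. Then

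$$
\mathbb E\sup_{\mathcal G}|(\mathbb E_N-\mathbb E)g|\le C\left(s\sqrt{\frac{V\log(MB/s)}N}+\frac{BV\log(MB/s)}N\right). \tag{4}
$$

**Polynomial inequalities** [24]. Let $h$ have degree at most $k$, with $|h|\le1$ on $[-1,1]$. Bernstein's inequalities state that

$$|h(\cos(a+ib))|\le e^{k|b|}\quad(a,b\in\mathbb R),\qquad |h'(x)|\le \frac k{\sqrt{1-x^2}}\quad(|x|<1).$$

Chebyshev's extremal inequality states that $|h(x)|\le T_k(x)=\cosh(k\operatorname{arcosh}x)$ for $x\ge1$.

### A.2 Non-uniform bounds

Let $H(x)=x^2/(x+12/J)$. This function is convex and increasing on $[0,\infty)$.

**Lemma 1.** *On $[-1,1]$ we have $H(|x|)\le\varphi(x)\le|x|$, $\ |x|-\varphi(x)\le1/J$ and $|\varphi'(x)|\le C$.*

*Proof.* By evenness, take $x=\sin\theta$ with $\theta\in[0,\pi/2]$. The Fourier series of $|\sin\theta|$ can be written as

$$|\sin\theta|=\frac4\pi\sum_{j\ge1}\frac{1-\cos2j\theta}{4j^2-1}.$$

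All terms are nonnegative, and those with $j>J$ sum to at most $4/(\pi(2J+1))\le1/J$. Hence $0\le x-\varphi(x)\le1/J$.

If $x\ge2/J$, then $\varphi(x)\ge x-1/J\ge x^2/(x+2/J)$. If $x<2/J$, then $\theta\le\pi/J$, so $j\theta\le\pi/2$ for all $j\le\max\{1,\lfloor J/2\rfloor\}$. There are at least $J/3$ such terms. Each is at least $8x^2/\pi^3\ge x^2/4$, because $\sin j\theta\ge2jx/\pi$. Thus $\varphi(x)\ge Jx^2/12$. In both cases $\varphi(x)\ge H(x)$.

Finally, differentiate and use $\frac{4j}{4j^2-1}=\frac1{2j-1}+\frac1{2j+1}$ to obtain

$$
\varphi'(x)=\frac4\pi\sum_{j=1}^J\frac{\sin(2j-1)\theta}{2j-1}+\frac2\pi\,\frac{\sin2J\theta}{(2J+1)\cos\theta}.
$$

The first term is a partial Fourier sum of the square wave, and these are uniformly bounded. The second is bounded because $|\sin2J\theta|\le2J|\cos\theta|$. ∎

The next lemma shows that an unbiased estimate stays close to the plug-in estimate.

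**Lemma 2.** *Let $h$ have degree at most $k\le K$, with $|h|\le1$ on $[-1,1]$. For every $w\in[-1,1]^K$ with mean $\bar w$,*

$$|\hat h(w)-h(\bar w)|\le C\,\frac{k^2}K\,e^{Ck^2/K}.$$

*Proof.* The claim is trivial for constant $w$. Otherwise write $\bar w=\cos\theta$ with $\sin\theta>0$, and set $y_i=w_i-\bar w$. A symmetric multiaffine function is determined by its values on the diagonal. Therefore

$$
\hat h(w)=\sum_{s=0}^k\frac{h^{(s)}(\bar w)}{s!}\cdot\frac{e_s(y)}{\binom Ks}. \tag{5}
$$

The term $s=0$ is $h(\bar w)$, and the term $s=1$ vanishes. We bound the two factors of each remaining term.

Since $\sum_iy_i=0$, we have $\prod_i|1+zy_i|^2\le e^{|z|^2\|y\|^2}$ for complex $z$. Cauchy's estimate on the circle $|z|^2=s/\|y\|^2$ gives $|e_s(y)|\le(e\|y\|^2/s)^{s/2}$. Using $\|y\|^2\le K\sin^2\theta$ and $\binom Ks\ge(K/s)^s$, we get

$$|e_s(y)|\Big/\binom Ks\le\big(es\sin^2\theta/K\big)^{s/2}.$$

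Next, write a complex number as $z=\cos(a+ib)$. Then

$$
|z-\bar w|=2\left|\sin\tfrac{a+\theta+ib}2\right|\left|\sin\tfrac{a-\theta+ib}2\right|\ge\frac{|b|\sin\theta}2 .
$$

Indeed, $|\sin(u+it)|^2=\sin^2u+\sinh^2t$. Both moduli are thus at least $|b|/2$. One is at least $(\sin\theta)/2$, since the real parts of the arguments differ by $\theta$.

On the circle $|z-\bar w|=s\sin\theta/(2k)$, Bernstein's inequality now gives $|h(z)|\le e^s$. By Cauchy's estimate,

$$|h^{(s)}(\bar w)|/s!\le\big(2ek/(s\sin\theta)\big)^s.$$

With $\lambda=4e^3k^2/K$, the $s$-th term of (5) is therefore at most $(\lambda/s)^{s/2}$ in absolute value. By Cauchy–Schwarz,

$$\sum_{s\ge2}(\lambda/s)^{s/2}\le\lambda\sum_{t\ge0}\frac{\lambda^{t/2}}{\sqrt{t!}}\le\sqrt2\,\lambda e^\lambda.\qquad∎$$

**Choice of $J$.** For the rest of Appendix A, let $\sigma=K^{-1/2}$, and let $\ell$ and $\rho$ be given by (2) with $K$ in place of $m$. Note that $1/K\le\rho\le\sigma$. Set $J=\max\{1,\lfloor c_0/\rho\rfloor\}$ for a small absolute constant $c_0\le1/2$. Then

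$$J\le K/2,\qquad 1/J\le 2\rho/c_0,\qquad J^2/K\le1+c_0^2\ell.$$

On $\{\pm1\}^K$, the value $\hat\varphi(w)$ depends only on $\bar w$. Call it $\psi(\bar w)$. Extend $\psi$ linearly between grid points, and as a constant on each side of $[-1,1]$.

**Lemma 3.** *If $c_0$ is small enough, there is $\Lambda$ with $1\le\Lambda\le Ce^{\ell/16}$ such that $\psi$ is $\Lambda$-Lipschitz and $\big|\psi(x)-|x|\big|\le\Lambda\sigma$ on $[-1,1]$.*

*Proof.* Apply Lemma 2 to each polynomial $\cos(2j\arcsin x)$ and sum. On the grid, this gives

$$|\psi-\varphi|\le C(J/K)e^{CJ^2/K}\le C\sigma e^{C'J^2/K}.$$

Replacing $\varphi$ by $|x|$ costs $1/J\le C\sigma$, and interpolation costs at most $1/K$.

For the slope, $\partial\hat\varphi/\partial w_1=K^{-1}\widehat{\varphi'}(w_2,\dots,w_K)$, where the hat is taken in $K-1$ variables. Each slope of $\psi$ is thus a value of $\widehat{\varphi'}$. By Lemmas 1 and 2, it is at most $Ce^{CJ^2/K}$ in absolute value. Finally, use $J^2/K\le1+c_0^2\ell$. ∎

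**The mean of the regularizer.** Let $\omega(q)=\mathbb P(U=1\mid q)$. Given the query and the sequence of groups and labels, the items are independent with their respective conditional laws. So given $q$ and $U=1$, the signs are i.i.d. with mean $\mu_q(f)$. Hence

$$\Phi(f):=\mathbb E\,\Gamma(f;S)=\mathbb E_q\big[\omega(q)\varphi(\mu_q(f))\big].$$

Consider a query on which both groups have relevant items. If $mp\ge16$, a Chernoff bound gives $\omega(q)\ge1-2e^{-mp/8}$. If $mp<16$, then $K\le7$ and $2K\le m$, so $\omega(q)\ge p^{14}$. In both cases $1/\omega(q)\le1+C/K$. This is the only place where $C$ can depend on $p$.

On all other queries $\mu_q=0$. Lemma 1 and Jensen's inequality therefore yield

$$
\Phi(f)\le\Gamma(f),\qquad H(\Gamma(f))\le\mathbb E_qH(|\mu_q(f)|)\le(1+C/K)\,\Phi(f). \tag{6}
$$

The inequality $H(x)\le t$ means $x(x-t)\le12t/J$. It follows that

$$
H(x)\le t\quad\Longrightarrow\quad x\le t+C\min\{\rho,\sqrt{t\rho}\}. \tag{7}
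$$

### A.3 Uniform bounds

**Lemma 4.** *With probability at least $0.99$, every $f\in\mathcal F$ satisfies $|L(f;S)-L(f)|\le C/\sqrt n$ and*

$$
|\Gamma(f;S)-\Phi(f)|\le E_1:=C\left(\frac1{\sqrt n}+\Lambda\sigma\sqrt{\frac{\log n}n}\right), \tag{8}
$$

$$
|\Gamma(f;S)-\Phi(f)|\le\frac{\Phi(f)}2+E_2,\qquad E_2:=C\left(\frac{\Lambda\sigma}{\sqrt n}+\frac{\Lambda^2\log n}n\right). \tag{9}
$$

*Proof.* Regard each query, with its items and random draws, as one i.i.d. record. We bound several expected suprema and then apply Markov's inequality to each with a large constant.

Consider the record's average loss, $U\bar W(f)$ and $U\mu_q(f)$. By Jensen's inequality, the squared change in any of these when $f$ is replaced by $g$ is at most a constant times the probability of $f\ne g$, under a measure determined by the record. The three classes thus have simultaneous $L_2(Q)$ covers of radius $\epsilon$ and size $(C/\epsilon)^{2v}$, for every $Q$. The loss bound follows from (4).

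For (8), write $\psi(x)=|x|+(\psi(x)-|x|)$. By (4), the first part contributes $C/\sqrt n$. The second part is bounded by $\Lambda\sigma$ and is $2\Lambda$-Lipschitz. Apply (4) with $s=B=\Lambda\sigma$ and $M=C/\sigma\le C\sqrt n$.

For (9), let $\xi(f)=U(\bar W(f)-\mu_q(f))$ and decompose

$$U\psi(\bar W(f))=U\psi(\xi(f))+b_f,\qquad |b_f|\le\Lambda U|\mu_q(f)|.$$

*The noise term.* Let $\epsilon_i$ be Rademacher signs. Symmetrization and contraction give

$$
\mathbb E\sup_f|(\mathbb E_N-\mathbb E)U\psi(\xi(f))|\le\frac{|\psi(0)|}{\sqrt N}+\frac{C\Lambda}N\,\mathbb E\sup_f\Big|\sum_i\epsilon_i\xi_i(f)\Big|.
$$

Condition on all $q_i$, $U_i$ and $\epsilon_i$. The last sum is then $1/K$ times a centered sum of at most $NK$ independent signs, each determined by the value of $f$ at one point. A second symmetrization bounds its expected supremum by $C\sqrt{vNK}/K$. Since $|\psi(0)|\le\Lambda\sigma$, the noise term contributes at most $C\Lambda\sigma/\sqrt n$.

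*The remainder.* Lemma 1 gives $x^2\le13\varphi(x)$, so $\mathbb Eb_f^2\le13\Lambda^2\Phi(f)$. Put $\zeta=C_1\Lambda^2(\log n)/n$ and consider the functions

$$g_f=\frac{b_f}{1+\Phi(f)/\zeta}.$$

They satisfy $|g_f|\le\Lambda$ and $\mathbb Eg_f^2\le13\Lambda^2\zeta$. Their covering numbers at radius $\epsilon\Lambda$ are at most $(C/\epsilon)^{2v+1}$, where the extra power covers the scalar factor in $(0,1]$. By (4),

$$
\mathbb E\sup_f|(\mathbb E_N-\mathbb E)g_f|\le C\Lambda\left(\sqrt{\frac{\zeta\log n}n}+\frac{\log n}n\right)\le\frac{\zeta}{1000}
$$

if $C_1$ is large enough. With probability at least $0.998$, we thus have $|(\mathbb E_N-\mathbb E)b_f|\le(\zeta+\Phi(f))/2$ for all $f$. This proves (9). ∎

*Proof of Theorem 1.* Work on the event of Lemma 4. Take $T=\tau+E_1$ if $\tau\ge\rho$, and $T=3\tau/2+E_2$ otherwise. By (6), every $f$ with $\Gamma(f)\le\tau$ is feasible in (1). The excess loss of $\hat f$ is therefore at most $C/\sqrt n$. It remains to bound $\Gamma(\hat f)$. We use $\Lambda\le Cn^{1/16}$ throughout.

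*Case $\tau\ge\rho$.* Since $\rho\ge c\sigma/\sqrt{\log n}$, we have $E_1\le C(n^{-1/2}+\rho)$. By (8), $\Phi(\hat f)\le\tau+2E_1$. Now (6), (7) and $1/K\le\rho$ give

$$\Gamma(\hat f)\le\tau+C(n^{-1/2}+\rho).$$

*Case $\tau<\rho$.* By (9), $\Phi(\hat f)\le3\tau+4E_2$. The definition of $\ell$ gives $\Lambda\le C(1+\sqrt n\,\tau/\sigma)$. Hence

$$H(\Gamma(\hat f))\le t:=C\big(\tau+\sigma n^{-1/2}+n^{-3/4}\big).$$

By (7), together with $\tau\le\sqrt{\tau\rho}$ and $\rho\le\sigma$,

$$
\Gamma(\hat f)\le t+C\sqrt{t\rho}\le C\big(\sqrt{\tau\rho}+n^{-1/2}+\sigma n^{-1/4}+\sigma^{1/2}n^{-3/8}\big).
$$

The last term is the geometric mean of the two before it.

In both cases the error is at most $CR(n,K,\tau)$. If $K=\lfloor n\rfloor$, this is $O(n^{-1/2})$. Otherwise $mp/4\le K\le m$, and the two versions of $\ell$ differ by a factor depending only on $p$. Either way, $R(n,K,\tau)\le C_pR(n,m,\tau)$.

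If $\tau=0$, then $\ell=1$, $\Lambda\le C$ and $\rho=\sigma$. So $\mathbb E_qH(|\mu_q(\hat f)|)\le C(\sigma/\sqrt n+(\log n)/n)$, while $H(\gamma)\ge c\gamma$ for $\gamma\ge\sigma$. Markov's inequality gives (3). ∎

## B Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, it suffices to treat each of the three terms of $R$ separately, and then the case $m\le3$.

### B.1 The hard instances

Queries are pairs $(b,z)$, uniform on $[v]\times[Z]$, where $Z$ will tend to infinity. Items are triples $(a,x_1,x_2)$, uniform on $\{\pm1\}^3$. The value $a=1$ stands for group $0$.

Let $f_j=\mathbf 1\{x_j=1\}$. For each $\theta\in\{1,2\}^v$, the class contains the ranker $f_\theta$ that uses $f_{\theta_b}$ on block $b$. The class has $2^v$ members, so its VC dimension is at most $v$. We write $j'=3-j$.

Each query has a *profile* $\eta:\{\pm1\}^3\to[0,1]$, which gives the probability that each item is relevant. The reference profile is

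$$\eta_0=\tfrac12+\tfrac18(x_1+x_2).$$

For $g:\{\pm1\}^3\to[0,1]$, let $t_j(g)=2\mathbb E[gx_j]$. Then $|t_1\pm t_2|\le1$, $t_j(f_j)=1$ and $t_{j'}(f_j)=0$. Under $\eta_0$, the loss of $g$ is

$$\tfrac38+\tfrac18\big(1-t_1(g)-t_2(g)\big). \tag{10}$$

Given two distributions $\Pi_1,\Pi_2$ over profiles, build a random instance as follows. Draw $\theta$ uniformly. Then draw the profile of each query $(b,z)$ independently from $\Pi_{\theta_b}$.

Let $d_m^2(\Pi_1,\Pi_2)=\int(\sqrt{dP_1}-\sqrt{dP_2})^2$, where $P_j$ is the law of the $m$ judged items of one query whose profile is drawn from $\Pi_j$. Two facts hold as $Z\to\infty$, uniformly over learners.

**(F1)** *If $d_m^2(\Pi_1,\Pi_2)\le1/(4n)$, every estimator of $\theta$ errs on an expected fraction of at least $1/4-o(1)$ of the blocks.*

With probability $1-o(1)$ no training query repeats, so we may treat each as having a fresh profile. Changing one coordinate of $\theta$ then moves the law of the sample by at most $(N/v)/(4n)=1/4$ in squared Hellinger distance. The total variation distance is thus at most $1/2$.

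**(F2)** *With probability $1-o(1)$, the loss, violation and tail probabilities of $\hat f$ and $f_\theta$ are within $o(1)$ of the values obtained by averaging each profile over $\Pi_{\theta_b}$.*

Given $\theta$, the sample and $\hat f$, the profiles of unseen queries are still independent with their original laws. The seen queries have mass at most $N/Z$. The claim follows from a variance bound for averages of independent bounded variables.

Let $\bar t_{b,j}$ be the average of $t_j(\hat f(q,\cdot))$ over the queries in block $b$. We estimate $\theta_b$ by a maximizer of $\bar t_{b,j}$ over $j$.

### B.2 The term $n^{-1/2}$

Let $\Delta=1/(6\sqrt n)$. Under $\Pi_j$, the profile is $\frac12+\frac14x_j$ with probability $\frac12+\Delta$, and $\frac12+\frac14x_{j'}$ otherwise. All rankers in the class are then exactly fair. By data processing, $d_m^2\le8\Delta^2\le1/(4n)$.

Under $\Pi_j$, the mean excess loss of $g$ over $f_j$ is

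$$\tfrac18(1-t_1-t_2)+\tfrac\Delta4(1-t_j+t_{j'}).$$

Both terms are nonnegative, and a wrongly estimated block has excess loss at least $\Delta/4$. A learner with error at most $\Delta/40$ would therefore misestimate at most a fraction $0.1+o(1)$ of the blocks when it succeeds. In expectation the fraction would be at most $0.2+o(1)$, contradicting (F1).

### B.3 A reduction for the remaining bounds

**Lemma 5.** *Let $0\le\beta\le2\tau$ and $\Delta>0$. For $j=1,2$, let $G_j$ and $B_j$ be distributions over $1/5$-regular profiles, each with mean $\eta_0$. Suppose that:*

1. *$\mu(f_{j'})=0$ almost surely under both $G_j$ and $B_j$;*
2. *$\mathbb E_{G_j}|\mu(g)|\ge\beta|t_j(g)|$ for all $g$, with equality for $g=f_j$;*
3. *$\mathbb E_{B_j}|\mu(g)|\ge(\beta+4\Delta)|t_j(g)|$ for all $g$;*
4. *$d_m^2(G_j,B_j)\le1/(4n)$.*

*Then $\varepsilon^*\ge\Delta/200$.*

*Proof.* For a symmetric law $\nu$ on $[-\frac12,\frac12]$, let $\Pi(j,\nu)$ be the law of the profile $\eta_0+\frac12yax_j$ with $y\sim\nu$. For this profile both groups have relevant mass $1/4$, and

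$$\mu(g)=\mu^0(g)+y\,t_j(g),$$

where $\mu^0$ is the gap under $\eta_0$. By the symmetry of $\nu$,

$$\mathbb E_{\Pi(j,\nu)}|\mu(g)|\ge|t_j(g)|\,\mathbb E_\nu|y|. \tag{11}$$

Equality holds for $f_1$ and $f_2$, since $\mu^0$ vanishes on them.

Set $\tau_0=\max\{\tau/2,\tau-\Delta/100\}$. Then $4\tau_0-\beta\in[0,\frac12]$. Let $\nu_*$ be uniform on $\pm(4\tau_0-\beta)$, and define

$$\Pi_j=\tfrac14\big(\Pi(1,\nu_*)+\Pi(2,\nu_*)+G_j+B_{j'}\big).$$

Joint convexity of the squared Hellinger distance gives $d_m^2(\Pi_1,\Pi_2)\le1/(4n)$. Moreover,

$$\mathbb E_{\Pi_j}|\mu(f_j)|=\tau_0,\qquad \mathbb E_{\Pi_j}|\mu(g)|\ge\tau_0(t_1+t_2)+\Delta|t_{j'}|.$$

Either $\tau_0<\tau$ or both are zero. In each case $\Gamma(f_\theta)\le\tau$ with probability $1-o(1)$.

Suppose $\hat f$ has error at most $\varepsilon\le\Delta/200$. By (F2) and (10), up to $o(1)$ terms,

$$
\frac1v\sum_b(1-\bar t_{b,1}-\bar t_{b,2})\le8\varepsilon,\qquad
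\frac\Delta v\sum_b|\bar t_{b,\theta_b'}|\le\tau-\tau_0+\varepsilon+8\tau_0\varepsilon\le\frac\Delta{50}.
$$

On a wrongly estimated block, $(1-\bar t_{b,1}-\bar t_{b,2})+2|\bar t_{b,\theta_b'}|\ge1$. Condition 3 forces $\Delta\le1/4$, so $8\varepsilon\le0.01$. The fraction of wrong blocks is thus at most $0.05+o(1)$. Allowing for failure probability $0.1$, its expectation is at most $0.15+o(1)$. This contradicts (F1). ∎

### B.4 The two terms that depend on $m$

Take $G_j=\Pi(j,\nu_0)$ and $B_j=\Pi(j,\nu_1)$. By (11), conditions 1–3 hold with

$$\beta=\mathbb E_{\nu_0}|y|,\qquad4\Delta=\mathbb E_{\nu_1}|y|-\mathbb E_{\nu_0}|y|.$$

Relative to $\eta_0$, one judged item has likelihood ratio $1+yY$. Here $Y=ax_j/(2\eta_0)$ if $r=1$, and $Y=-ax_j/(2(1-\eta_0))$ if $r=0$. Under $\eta_0$ we have $\mathbb EY=0$ and $\mathbb EY^2\le4/3$.

The mixture over $y\sim\nu$ has likelihood ratio $\sum_s(\mathbb E_\nu y^s)\,e_s(Y_1,\dots,Y_m)$, and the summands are orthogonal. Suppose $\nu_0(\{0\})\ge1/2$, so that the ratio for $\nu_0$ is at least $1/2$. Bounding the squared Hellinger distance by the $\chi^2$ divergence, and using $\binom ms(4/3)^s\le(4m/s)^s$, gives

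$$
d_m^2(G_j,B_j)\le2\sum_{s=1}^m\Big(\frac{4m}s\Big)^s\big(\mathbb E_{\nu_1}y^s-\mathbb E_{\nu_0}y^s\big)^2. \tag{12}
$$

**The fourth-root term.** Let $\nu_0=\delta_0$, and let $\nu_1$ be uniform on $\pm y_0$ with $y_0=\frac14m^{-1/2}n^{-1/4}$. Then (12) is at most $2\sum_{s\ge2}(2my_0^2)^s\le1/(16n)$. Lemma 5 applies with $\beta=0$ and $\Delta=y_0/4$.

**The tolerance term.** Assume $\tau>0$, and let $\ell,\rho$ be as in (2). Set

$$
k=\lceil\min\{m,\ell\}\rceil,\quad M=\tfrac1{16}\sqrt{k/m},\quad\rho_0=\frac M{4k},\quad\lambda=\min\{\rho_0,\tau\},\quad y_0=\sqrt{\lambda\rho_0}.
$$

Then $\lambda\le y_0\le\rho_0$ and $y_0\ge c\min\{\rho,\sqrt{\tau\rho}\}$.

Let $h$ be an odd polynomial of degree at most $k$, and let $\|h\|$ be its maximum modulus on $[-M,M]$. Bernstein's inequality gives $|h(y)|\le y\|h\|/(2\rho_0)$ for $0\le y\le\rho_0$. In particular, $\|h\|$ is attained on $[\rho_0,M]$.

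By the Hahn–Banach and Riesz theorems, there is a signed measure $\kappa$ on $[\rho_0,M]$, of total variation at most $y_0/(2\rho_0)$, such that $\int h\,d\kappa=h(y_0)$ for all these $h$. The signed measure $d\chi=(y_0/y)\,d\kappa$ has total variation at most $1/2$ and satisfies

$$
\int y\,d|\chi|\le\frac\lambda2,\qquad\int y^s\,d\chi=y_0^s\quad\text{for even }s\text{ with }2\le s\le k+1.
$$

Let $\nu_0$ and $\nu_1$ be the symmetrizations of $\frac12\chi^+$ and $\frac12(\delta_{y_0}+\chi^-)$, each completed to a probability measure by an atom at $0$. Then

$$\nu_0(\{0\})\ge\tfrac34,\qquad\beta\le\tfrac\tau4,\qquad4\Delta\ge\tfrac12\big(y_0-\tfrac\lambda2\big)\ge\tfrac{y_0}4.$$

The moments of $\nu_0$ and $\nu_1$ agree up to order $k+1$. For larger $s$ they differ by at most $\lambda M^{s-1}$.

If $k=m$, the sum in (12) is zero. Otherwise $k\ge\ell$. Using $(\lambda/M)^2\le256\min\{1,m\tau^2\}$, we get

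$$
d_m^2\le2\Big(\frac\lambda M\Big)^2\sum_{s\ge k+2}64^{-s}\le\frac{64^{-k}}4\min\{1,m\tau^2\}\le\frac{e^{-\ell}}4\min\{1,m\tau^2\}\le\frac1{4n}.
$$

Lemma 5 gives $\varepsilon^*\ge cy_0$. This completes part 2 of the theorem.

### B.5 Three judgments do not suffice

Now the groups' relevant masses also vary with the query. With $\delta=1/16$, consider the profiles

$$
\eta_u=(1+\delta au)\,\eta_0+\tfrac12x_j(\delta u+\delta^2a),\qquad |u|\le2.
$$

They take values in $[0,1]$, and each group has relevant mass $(1+\delta au)/4>1/5$.

Under $G_j$, let $u$ be uniform on $\pm1$. Under $B_j$, let $u$ equal $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. In both cases, independently exchange the two groups with probability $1/2$. The mean profile is then $\eta_0$.

The two laws of $u$ share their first three moments. For $m\le3$, the probability of any outcome of the judgments is a polynomial of degree at most $3$ in $u$. Hence $d_m^2(G_j,B_j)=0$.

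Under $\eta_u$, the selection rate of $g$ among the relevant items of group $a$ is

$$
2\,\mathbb E_x[g(a,x)\eta_0]+z_a(u)\,\mathbb E_x[g(a,x)x_j],\qquad
z_a(u)=\frac{\delta u+\delta^2a}{1+\delta au}=a-\frac{a(1-\delta^2)}{1+\delta au}.
$$

The gap of $f_{j'}$ is always zero. For $u=\pm1$ we have $z_a(u)=\delta u$ in both groups, so the gap of $f_j$ is zero under $G_j$. Conditions 1 and 2 thus hold with $\beta=0$.

The functions $1,z_1,z_{-1}$ are linearly independent on $\{-2,0,2\}$, because multiplying them by $1-\delta^2u^2$ gives a basis of the quadratic polynomials. By equivalence of norms on $\mathbb R^3$,

$$
\mathbb E_{B_j}|\mu(g)|\ge c\sum_{a}\big|\mathbb E_x[g(a,x)x_j]\big|\ge c\,|t_j(g)|.
$$

So condition 3 holds with an absolute constant $\Delta$, and Lemma 5 proves part 1. ∎

## C Proof of Theorem 3

**Upper bound.** Let $m\ge4$, $K=\max\{2,\lfloor mp/2\rfloor\}$ and $k=\lfloor K/2\rfloor$. Run (1) with threshold $2$, replacing $\varphi$ by $h(x)=T_k(x/\tau)^2$.

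The new penalty is a bounded function of $K$ values of $f$. By (4), the regularizer converges uniformly in probability to $\mathbb E_q[\omega(q)h(\mu_q(f))]$ as $N\to\infty$. The empirical loss also converges uniformly.

The limit of the regularizer is at most $1$ on $\mathcal F_\tau$. For large $N$, with probability at least $9/10$, all of $\mathcal F_\tau$ is therefore feasible, the loss guarantee holds, and $\mathbb E_q[\omega(q)h(\mu_q(\hat f))]\le3$. Since $h\ge0$, and $\omega\ge c_p$ wherever the gap is nonzero,

$$
\mathbb P_q\big(|\mu_q(\hat f)|>\tau+\gamma\big)\le\frac{C_p}{T_k(1+\gamma/\tau)^2}\le4C_p\,e^{-2k\operatorname{arcosh}(1+\gamma/\tau)}.
$$

This is at most $\alpha$ for some $m$ of the stated order.

**Lower bound.** Let $M=T_m(1+3\gamma/\tau)$. By Chebyshev's extremal inequality and duality, there is a signed measure $\kappa$ on $[-\tau,\tau]$, of total variation at most $M$, such that $\int h\,d\kappa=h(\tau+3\gamma)$ for all $h$ of degree at most $m$.

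Normalize $\kappa^+$ and $\delta_{\tau+3\gamma}+\kappa^-$, which have equal mass, to probability measures $\nu_0$ and $\nu_1$. Their first $m$ moments agree, and $\nu_1(\{\tau+3\gamma\})\ge1/M$.

Use the instances of B.1 with $v=1$. Under $\Pi_j$, draw a uniform index $i\in\{1,2\}$ and a uniform sign $s$. Draw $y\sim\nu_0$ if $i=j$, and $y\sim\nu_1$ otherwise. The profile is

$$\eta_0+\tfrac12sa\,(yx_i+\tau x_{i'}).$$

It takes values in $[0,1]$, has mean $\eta_0$, and gives each group relevant mass $1/4$. The gap of $g$ is $\mu^0(g)+s(yt_i+\tau t_{i'})$. Hence $f_\theta\in\mathcal F_\tau$ always. By moment matching, $d_m^2(\Pi_1,\Pi_2)=0$.

Suppose $m$ is sufficient, and take $\varepsilon=\gamma/20$. When the learner succeeds, (F2), (10) and Markov's inequality show that $t_1+t_2\ge1-20\varepsilon$ on at least half of the queries. So for some index $\hat\theta$, at least a quarter of the queries satisfy both this inequality and $t_{\hat\theta}\ge\frac12-10\varepsilon$. Such an index can be computed from $\hat f$.

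Suppose $\hat\theta\ne\theta$. On each of these queries, with probability at least $1/(4M)$, we have $i=\hat\theta$, $y=\tau+3\gamma$ and $s\mu^0\ge0$. The absolute gap is then at least

$$\tau(t_1+t_2)+3\gamma t_{\hat\theta}\ge\tau+\tfrac32\gamma-5\varepsilon>\tau+\gamma.$$

By (F2), the cap is exceeded on a fraction of at least $1/(16M)-o(1)$ of all queries.

If $\alpha<1/(16M)$, it follows that $\hat\theta=\theta$ with probability at least $0.9-o(1)$, contradicting (F1). Therefore $M\ge1/(16\alpha)$, which gives

$$
m\ge\frac{\log(1/(16\alpha))}{\operatorname{arcosh}(1+3\gamma/\tau)}\ge\frac{\log(1/\alpha)}{15\operatorname{arcosh}(1+\gamma/\tau)}.
$$

The last step uses $\alpha\le1/32$ and the concavity of $x\mapsto\operatorname{arcosh}(1+x)$. Since also $m\ge1$, the theorem follows. ∎
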